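\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Almost Dominance of Higher Degree: Completeness and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the almost upward and downward Lorenz dominances of Song and Sun (2023) can go in ranking intersecting Lorenz curves. For every tolerance $\varepsilon\in(0,1/2)$, a set of degrees ranks all pairs of distinct Lorenz curves if and only if its reciprocals have infinite sum. We then find the worst-case degree needed for curves that enclose an area of at least $\delta$. As $\varepsilon,\delta\to0$, it is $\exp\{(\kappa+o(1))\log(1/\varepsilon)\log(1/\delta)\}$, with $\kappa=1/2$ for upward and $\kappa=1/4$ for downward dominance. If the $L^q$ norm of income is at most twice its mean, for a fixed $q>1$, the upward constant becomes $q/(4q-2)$ and the downward constant is unchanged. Under this moment bound and with independent samples, the worst-case sample size needed to establish a ranking at a data-dependent degree, with uniform error control, is exactly one exponential larger, with the same $\kappa$. The first two results extend to almost inverse stochastic dominance and to almost stochastic dominance on a bounded interval.
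\end{abstract}

\section{Introduction}

Let $F_1$ and $F_2$ be two income distributions with Lorenz curves $L_1$ and $L_2$. When the curves cross, Lorenz dominance gives no verdict, and two remedies are available. One is to integrate $L_2-L_1$ repeatedly, from the bottom or from the top, and ask that the result have constant sign. This gives the upward and downward dominances of Aaberge (2009); see also Muliere and Scarsini (1989) and Aaberge, Havnes and Mogstad (2021). The other is to let a fraction $\varepsilon$ of the area between the curves have the wrong sign. This is the almost dominance of Leshno and Levy (2002), which Zheng (2018) adapted to Lorenz curves.

Song and Sun (2023) combine the two remedies. For each degree $m$ and each direction they define a dominance coefficient, relate it to a class of inequality measures, and give bootstrap confidence intervals. Ba\'illo, C\'arcamo and Mora-Corral (2024) develop related tests. In both papers the degree is fixed. We ask what the whole sequence of coefficients can achieve. Does some degree always rank the two distributions at a prescribed tolerance? How high may that degree be, and how much data does it take to establish the ranking?

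Earlier work on varying the degree does not answer these questions. Guo et al.\ (2013) observe that almost dominance at one degree need not carry over to the next. Thistle (1993) studies exact stochastic dominance of infinite degree, which remains a partial order. Guan, Zou and Hu (2026) give necessary conditions for exact inverse dominance in terms of expected minima. The closest known result is the M\"untz--Sz\'asz theorem, whose use for expected order statistics is reviewed by Huang (1989). It implies that the coefficients of two distinct curves cannot equal exactly $1/2$ on a set of degrees with divergent reciprocal sum. That gives a ranking only at a tolerance which depends on the pair and might be arbitrarily close to $1/2$.

We prove three results. First, for any two distinct Lorenz curves and \emph{every} $\varepsilon\in(0,1/2)$, the degrees that fail to rank them have finite reciprocal sum, and no smaller kind of exceptional set will do. Second, we find the logarithm of the worst-case first ranking degree, including its leading constant, as the tolerance and the area between the curves tend to zero. The constant differs between the two directions. Third, under a moment bound and independent sampling, we show that the worst-case sample size for establishing a ranking is doubly exponential in the same quantity.

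The proofs borrow several classical ideas. The examples use the Blaschke product construction from the proof of M\"untz's theorem (Rudin, 1987, Theorem 15.26), in the quantitative spirit of Newman (1974). The principle that a bounded analytic function is regular outside a set of finite logarithmic length goes back to Hayman (1956), and the inversion step uses the saddlepoint method of Daniels (1954). What we add is two-sided control of the wrong-signed area of a repeated integral in terms of the zeros of a Mellin transform.

Section \ref{sec.main} states the results for almost Lorenz dominance, and Section \ref{sec.conc} concludes. Appendices \ref{sec.isd} and \ref{sec.sd} treat the other two types of almost dominance. All proofs are in Appendix \ref{sec.proofs}.

\medskip\noindent\textbf{Notation:} We write $f_+=\max(f,0)$ and $f_-=\max(-f,0)$, and $\|\cdot\|_q$ is the norm of $L^q(0,1)$. The letters $C$ and $c$, without indices, denote positive constants that may change from line to line.

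\section{Almost Lorenz Dominance at All Degrees}\label{sec.main}

For $q\in[1,\infty)$, let $\mathscr D_q$ be the set of distributions on $[0,\infty)$ whose quantile function $Q$ and mean $\mu$ satisfy $0<\mu<\infty$ and $\|Q\|_q\le2\mu$. Thus $\mathscr D_1$ contains every distribution that has a Lorenz curve $L(p)=\mu^{-1}\int_0^pQ$. Our positive results need no smoothness. Our examples also meet the following condition, under which Song and Sun (2023) work.

\begin{assumption}\label{ass}
Each of $F_1$ and $F_2$ has a positive continuous density on $(0,\infty)$, no mass at zero, and a finite moment of some order greater than two.
\end{assumption}

Put $\phi=L_2-L_1$ and $\phi^u_1=\phi^d_1=\phi$, and define
\[
\phi^u_{m+1}(p)=\int_0^p\phi^u_m(t)\dd t,\qquad \phi^d_{m+1}(p)=\int_p^1\phi^d_m(t)\dd t .
\]
Throughout, the direction $w\in\{u,d\}$ (upward or downward) is fixed and $\varepsilon\in(0,1/2)$.

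\begin{definition}[Zheng, 2018; Song and Sun, 2023]
We say that $F_1$ $\varepsilon$-dominates $F_2$ at degree $m$ if $\int_0^1(\phi^w_m)_+\le\varepsilon\|\phi^w_m\|_1$. For $L_1\ne L_2$, the dominance coefficient is
\[
c^w_m=\frac{\int_0^1(\phi^w_m)_+}{\|\phi^w_m\|_1}.
\]
\end{definition}

For $L_1\neq L_2$, neither distribution $\varepsilon$-dominates the other precisely at the degrees in
\[
U^w_\varepsilon=\{m\ge1:\varepsilon<c^w_m<1-\varepsilon\}.
\]
We say that every other degree \emph{ranks} the pair.

\subsection{Completeness}

\begin{proposition}\label{prop.complete}
\begin{enumerate}
\item[(i)] If $F_1,F_2\in\mathscr D_1$ and $L_1\ne L_2$, then $\sum_{m\in U^w_\varepsilon}1/m<\infty$ for every $\varepsilon\in(0,1/2)$.
\item[(ii)] If $E$ is a set of degrees with $\sum_{m\in E}1/m<\infty$, then some pair satisfying Assumption \ref{ass} has $L_1\ne L_2$ and $c^w_m=1/2$ for all $m\in E$.
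\item[(iii)] Some pair satisfying Assumption \ref{ass} has $\liminf_m c^w_m=0$ and $\limsup_m c^w_m=1$.
\end{enumerate}
\end{proposition}

Consequently, a set $E$ contains a ranking degree for every pair of distinct Lorenz curves if and only if $\sum_{m\in E}1/m=\infty$. The criterion does not depend on $\varepsilon$.

\begin{remark}
Both remedies are needed. By (ii), no finite set of degrees suffices at any tolerance. Exact dominance passes from each degree to the next, so a pair from (ii) with $E$ infinite is exactly ranked at no degree.
\end{remark}

\begin{remark}
A set with finite reciprocal sum has density zero. Hence a coefficient within $\varepsilon$ of $0$ or $1$ occurs at almost all degrees for any two distinct curves. By (iii), the dominant distribution may nevertheless change infinitely often.
\end{remark}

\subsection{The First Ranking Degree}

Let $\mathscr P_q(\delta)$ be the set of pairs from $\mathscr D_q$ with $\|L_2-L_1\|_1\ge\delta$. Define
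\[
M^w_q(\varepsilon,\delta)=\sup_{\mathscr P_q(\delta)}\min\{m\ge1:m\notin U^w_\varepsilon\},\qquad
\Sigma^w_q(\varepsilon,\delta)=\sup_{\mathscr P_q(\delta)}\sum_{m\in U^w_\varepsilon}\frac1m,
\]
and put
\[
r_u=2-1/q,\qquad r_d=2 .
\]

\begin{proposition}\label{prop.degree}
Fix $q\in[1,\infty)$. As $\varepsilon\to0$ and $\delta\to0$, at any relative rate, both $\log M^w_q(\varepsilon,\delta)$ and $\Sigma^w_q(\varepsilon,\delta)$ equal
\[
\Big(\frac1{2r_w}+o(1)\Big)\log\frac1\varepsilon\,\log\frac1\delta .
\]
This remains true if the suprema are restricted to pairs satisfying Assumption \ref{ass}.
\end{proposition}

Without a moment restriction ($q=1$), the constants are $1/2$ upward and $1/4$ downward. The asymmetry comes from the tails. The poorest fraction $x$ of a population holds at most a share $x$ of income, while the richest fraction $x$ can hold a share of order $x^{1-1/q}$.

The two logarithms have separate origins. Up to lower-order terms, each zero of the Mellin transform of $\phi$ (reflected, if $w=u$) can block about $\log(1/\varepsilon)$ degrees. The area limits the reciprocal sum of the relevant zeros to about $\log(1/\delta)/(2r_w)$. Equally spaced real zeros attain both limits at once.

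\subsection{Inference at a Data-Dependent Degree}

Suppose that we observe two independent iid samples of size $n$, one from each distribution. A \emph{ranking rule} is a measurable function of the samples. It either abstains, or names a degree and asserts that a specified distribution $\varepsilon$-dominates the other at that degree. It is \emph{valid} if, for every pair from $\mathscr D_q$, the probability of a false assertion is at most $\alpha$. Let $n^w_q(\varepsilon,\delta)$ be the least $n$ for which some valid rule abstains with probability at most $\alpha$ at every pair in $\mathscr P_q(\delta)$.

\begin{proposition}\label{prop.sample}
Fix $q\in(1,\infty)$ and $\alpha\in(0,1/4)$. As $\varepsilon\to0$ and $\delta\to0$, at any relative rate,
\[
\log\log n^w_q(\varepsilon,\delta)=\Big(\frac1{2r_w}+o(1)\Big)\log\frac1\varepsilon\,\log\frac1\delta .
\]
The lower bound uses only pairs satisfying Assumption \ref{ass}.
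\end{proposition}

The upper bound is attained by thresholding the empirical difference functions. The lower bound applies to every valid rule, however it selects the degree. By contrast, \eqref{eq.est} below shows that a sample size polynomial in $1/\delta$ suffices to detect that the two Lorenz curves differ.

\section{Conclusion}\label{sec.conc}

Taken over all degrees, almost upward and downward Lorenz dominance each rank every pair of distinct Lorenz curves at every positive tolerance. We have characterized the sets of degrees that suffice for this, and found the leading constants in the degree and, under a moment bound, in the sample size required. These are worst-case asymptotic results. They set the limit of any general guarantee for the method, and do not say that observed income distributions need such high degrees.

\appendix

\section{Almost Inverse Stochastic Dominance}\label{sec.isd}

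For $F_1,F_2\in\mathscr D_1$, replace $L_j$ by the generalized Lorenz curve $\Lambda_j=\mu_jL_j$ in the definition of $\phi$. For $m\ge2$, $c^w_m$ is then the inverse stochastic dominance coefficient of degree $m+1$ of Song and Sun (2023). Measure area by $\|\Lambda_2-\Lambda_1\|_1/\max(\mu_1,\mu_2)$.

\begin{proposition}\label{prop.isd}
With these replacements, Proposition \ref{prop.complete} holds, and Proposition \ref{prop.degree} holds for $q=1$.
\end{proposition}

\section{Almost Stochastic Dominance}\label{sec.sd}

For distributions on a bounded interval $[a,b]$ with $F_j(a)=0$, put $\phi(p)=(F_1-F_2)(a+(b-a)p)$ and measure area by $\|\phi\|_1$. Then $c^u_m$ is the $m$th-degree stochastic dominance coefficient of Song and Sun (2023), which is based on Tsetlin et al.\ (2015).

\begin{proposition}\label{prop.sd}
For pairs $F_1\ne F_2$ on $[a,b]$, Propositions \ref{prop.complete} and \ref{prop.degree} hold with $w=u$ and $r_u=1$. The examples are continuous distributions on $[a,b]$, in place of pairs satisfying Assumption \ref{ass}.
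\end{proposition}

\section{Proofs}\label{sec.proofs}

\subsection{Auxiliary Lemmas}

Let $\psi$ be a bounded real function on $(0,1)$, not almost everywhere zero, and extend it by zero to $(0,\infty)$. Put
\[
\psi_1=\psi,\qquad\psi_{m+1}(x)=\int_x^\infty\psi_m,\qquad c_m(\psi)=\frac{\int(\psi_m)_+}{\|\psi_m\|_1}.
\]
For $\re s>0$, let $\M\psi(s)=\int_0^1x^{s-1}\psi(x)\dd x$. Fubini's theorem gives
\begin{equation}\label{eq.mellin}
\M\psi_m(s)=\frac{\M\psi(s+m-1)}{s(s+1)\cdots(s+m-2)},
\end{equation}
where the denominator is $1$ if $m=1$. The function \emph{associated} with a pair is $\psi(x)=\phi(1-x)$ if $w=u$, and $\psi=\phi$ if $w=d$. In both cases $c^w_m=c_m(\psi)$. We write $\ell=\log(1/\varepsilon)$.

\begin{lemma}\label{lem.upper}
Let $r\in[1,2]$ and $\psi(x)=x^{r-1}\Pi((x,1])$, where $\Pi$ is a real signed measure on $(0,1]$ of total variation at most one. Suppose that $\|\psi\|_1\ge\delta>0$. Then, for all $\varepsilon\in(0,1/2)$ and an absolute constant $C$,
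\[
\sum_{m:\ \varepsilon<c_m(\psi)<1-\varepsilon}\frac1m\le\Big(\frac\ell2+C\ell^{3/4}\Big)W,\qquad W=\frac1r\log\frac2\delta .
\]
\end{lemma}

\begin{proof}
The left side increases with $\ell$, and $\ell>\log2$. We may therefore assume that $\ell$ exceeds a large absolute constant. Since $\delta\le1$, we have $W\ge\frac12\log2$. Put $\rho=\ell^{3/4}$ and let $S\in[\ell,2\ell]$. We choose $S$ at the end, and no constant depends on it.

\emph{Step 1: a bound on the zeros.} Let $g(x)=\Pi((x,1])$ and $H(s)=\int t^s\,\Pi(\mathrm dt)$. On $\re s>0$, the function $H$ is analytic, real on the real axis and bounded by one, and $\M g(s)=H(s)/s$.

Let $x_0=e^{-W}$, so that $\int_0^{x_0}|\psi|\le x_0^r=\delta/2$. By the Cauchy--Schwarz inequality,
\[
x_0^{2r}\le\Big(\int_{x_0}^1x^{r-1}|g|\Big)^2\le\frac{x_0^{2r-6}}2\int_0^1x^5g^2 .
\]
Plancherel's theorem then gives
\[
\frac1{2\pi}\int_{\mathbb R}\frac{|H(3+iy)|^2}{9+y^2}\dd y=\int_0^1x^5g^2\ge2x_0^6 .
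\]
The range $|y|>x_0^{-6}$ contributes less than $x_0^6$. Hence there is a point $s_0$ with $\re s_0=3$, $|s_0|\le Y:=2e^{6W}$ and $|H(s_0)|\ge e^{-3W}$.

The canonical factorization of a bounded analytic function (Garnett, 2007, Chapter II) states that
\begin{equation}\label{eq.riesz}
-\log|H(s)|=a\re s+\sum_zG(s,z)+\int\frac{\re s}{|s-z|^2}\,\nu_0(\mathrm dz).
\end{equation}
Here $a\ge0$, $\nu_0$ is a positive measure on the imaginary axis, the sum is over the zeros of $H$ with multiplicity, and
\[
G(s,z)=\log\frac{|s+\bar z|}{|s-z|}=\frac12\log\Big(1+\frac{4\re s\re z}{|s-z|^2}\Big)\ge\frac{2\re s\re z}{|s+\bar z|^2}.
\]
Let $\nu$ be $\nu_0$ plus a point mass $2\re z$ at each zero $z$, and let $\omega(\mathrm dz)=\nu(\mathrm dz)/(Y+|z|)^2$. Evaluating \eqref{eq.riesz} at $s_0$ shows that $\omega$ has total mass at most $W$.

\emph{Step 2: good degrees.} Put $t_m=\log(Y+m)$. Call $m$ \emph{good} if $m\ge\ell^2Y$ and
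\begin{enumerate}
\item[(a)] $H$ has no zero within distance $\rho$ of the segment $[m-1,m+S]$;
\item[(b)] $\omega\{z:|\log(Y+|z|)-t_m|\le T\}\le T/\rho$ for every $T\ge1/m$.
\end{enumerate}
The degrees below $\ell^2Y$ have reciprocal sum at most $1+\log(\ell^2Y)\le C\rho W$. Consider now $m\ge\ell^2Y$.

A given zero $z$ violates (a) for at most $S+2\rho+2$ degrees. For each of them $|z-m|\le3\ell$, so $\omega(\{z\})\ge(2/m)(1-C/\ell)$. The degrees violating (a) therefore have reciprocal sum at most $(S/2+C\rho)W$.

Let $\tilde\omega$ be the image of $\omega$ under $z\mapsto\log(Y+|z|)$. If (b) fails, then $\sup_{T>0}\tilde\omega([t-T,t+T])/T>1/(2\rho)$ for all $t\in[t_m,t_{m+1})$. These intervals are disjoint, with lengths between $1/(2m)$ and $1/m$. By the Hardy--Littlewood maximal inequality, the set of such $t$ has Lebesgue measure at most $C\rho W$. Altogether,
\begin{equation}\label{eq.bad}
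\sum_{m\text{ not good}}1/m\le(S/2+C\rho)W .
\end{equation}

\emph{Step 3: estimates for $H$.} Fix a good $m$ and $\xi\in[m-1,m+S]$, and put $\chi(y)=m\log(1+|y|/m)$. We claim that
\begin{align}
|(\log H)''(s)|&\le C\ell^{-5/4}&&\text{for }|s-\xi|\le\rho/2,\label{eq.E1}\\
\log|H(\xi+iy)/H(\xi)|&\le C\ell^{-1/2}\chi(y)&&\text{for }y\in\mathbb R.\label{eq.E2}
\end{align}
The term $a\re s$ in \eqref{eq.riesz} affects neither quantity. Call $z$ \emph{near} if $|z-m|\le m/2$, and \emph{far} otherwise. The imaginary axis is far.

Each near zero contributes at least $1/(4m)$ to $\omega$. For $1\le R\le m/2$, condition (b) with $T=2R/m$ shows that at most $8R/\rho$ zeros lie within $R$ of $m$. Let $n(R)$ count the near zeros within $R$ of $\xi$. By (a), $n(R)=0$ for $R\le\rho$. Since $|\xi-m|\le2\ell$, it follows that
\[
n(R)\le C\ell^{-1/2}\min(R,m).
\]
The near zeros thus contribute at most
\[
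\sum_{\rm near}\frac{2}{|s-z|^2}\le16\int_\rho^\infty\frac{n(R)}{R^3}\dd R\le C\ell^{-5/4}
\]
to \eqref{eq.E1}. They are symmetric under conjugation, so their contribution to \eqref{eq.E2} equals
\[
\frac12\sum_{\rm near}\Big(\log\Big|1+\frac{y^2}{(\xi-z)^2}\Big|-\log\Big|1+\frac{y^2}{(\xi+\bar z)^2}\Big|\Big).
\]
The second logarithm is nonnegative because $|\arg(\xi+\bar z)|\le\pi/4$. The expression is therefore at most
\[
\int_0^\infty\frac{n(R)\,y^2}{R(R^2+y^2)}\dd R\le C\ell^{-1/2}\chi(y).
\]

For far $z$ and $|s-\xi|\le\rho/2$, we have $|s-z|\ge(m+|z|)/10$. With $t=\log(Y+|z|)-t_m$, this gives
\[
\frac{\nu(\mathrm dz)}{|s-z|^2}\le C\,\omega(\mathrm dz),\qquad\frac{\nu(\mathrm dz)}{|s-z|^3}\le\frac Cm\,e^{-|t|}\,\omega(\mathrm dz).
\]
Summing (b) over unit ranges of $|t|$ gives
\begin{equation}\label{eq.layer}
\int\min(1,Ae^{-|t|})\,\omega(\mathrm dz)\le C\log(1+A)/\rho\qquad(A\ge0).
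\end{equation}
Now $|(s-z)^{-2}-(s+\bar z)^{-2}|\le4\re z/|s-z|^3$. The far contribution to \eqref{eq.E1} is hence at most $2\int_{\rm far}|s-z|^{-3}\nu(\mathrm dz)\le C/(m\rho)$.

When $\xi$ is replaced by $\xi+iy$, each of the two kernels in \eqref{eq.riesz} keeps at least the fraction $(1+|y|/|\xi-z|)^{-2}$ of its value. For $G$ this follows from the concavity of $v\mapsto\log(1+v)$. Also $G(\xi,z)\le2\xi\re z/|\xi-z|^2$. By \eqref{eq.layer} with $A=|y|/m$, the far contribution to \eqref{eq.E2} is at most
\[
\xi\int_{\rm far}\min\Big(1,\frac{2|y|}{|\xi-z|}\Big)\frac{\nu(\mathrm dz)}{|\xi-z|^2}\le\frac{C\chi(y)}\rho .
\]
This proves the claim.

\emph{Step 4: $\psi_m$ has constant sign on an initial interval.} Put $k=m+r-2\in[m-1,m]$ and $J=\{0,1,\dots,m-2,k\}$. By \eqref{eq.mellin},
\[
\M\psi_m(s)=H(s+k)K(s),\qquad K(s)=\prod_{j\in J}(s+j)^{-1}.
\]
By (a), after replacing $\psi$ by $-\psi$ if necessary, $H>0$ on $[m-1,m+S]$. For $\sigma\in(0,S]$, let $\xi=\sigma+k$, $\Psi(\sigma)=\log\M\psi_m(\sigma)$ and $x(\sigma)=e^{\Psi'(\sigma)}$. Write
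\[
K_\sigma(y)=\frac{K(\sigma+iy)}{K(\sigma)},\qquad\frac{H(\xi+iy)}{H(\xi)}=e^{iyH'(\xi)/H(\xi)}(1+\Theta(y)).
\]
Then $K_\sigma(y)=\mathbb Ee^{-iyV}$, where $V$ is a sum of independent exponential variables with rates $\sigma+j$, $j\in J$. Let $f_V$ be its density. Since $\Psi'(\sigma)=H'(\xi)/H(\xi)-\mathbb EV$, Mellin inversion on the line $\re s=\sigma$ gives
\begin{equation}\label{eq.inv}
x(\sigma)^\sigma e^{-\Psi(\sigma)}\psi_m(x(\sigma))=f_V(\mathbb EV)+\frac1{2\pi}\int e^{iy\mathbb EV}K_\sigma(y)\Theta(y)\dd y .
\end{equation}

The density $f_V$ is log-concave. The value of a log-concave density on $\mathbb R$ at its mean is at least $e^{-1}$ times its supremum (Fradelizi, 1997). The supremum of any density with variance $v$ is at least $(12v)^{-1/2}$. Here $v\le\sigma^{-2}+\sigma^{-1}$, so
\begin{equation}\label{eq.main}
f_V(\mathbb EV)\ge c\min(\sigma,\sqrt\sigma).
\end{equation}

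To bound the integral, put $\bar\sigma=\max(\sigma,1)$ and $\tau(y)=\min(y^2/\bar\sigma,\chi(y))$. We have
\begin{equation}\label{eq.kernel}
|K_\sigma(y)|=\prod_{j\in J}\Big(1+\frac{y^2}{(\sigma+j)^2}\Big)^{-1/2}\le\frac\sigma{|\sigma+iy|}\,e^{-c\tau(y)} .
\end{equation}
Indeed, the prefactor is the term $j=0$. The terms $1\le j\le\min(m-2,\lceil\max(\bar\sigma,|y|)\rceil)$ give a decay exponent of at least $cy^2/\bar\sigma$ if $|y|\le\bar\sigma$, at least $c|y|$ if $\bar\sigma\le|y|\le m$, and at least $c\chi(y)$ if $|y|\ge m$.

For $|y|\le\rho/2$, Taylor's theorem and \eqref{eq.E1} give $|\Theta(y)|\le C\ell^{-5/4}y^2\exp(C\ell^{-5/4}y^2)$. On this range $\chi(y)\ge|y|/2$ and $\ell^{-5/4}y^2\le C\ell^{-1/4}\tau(y)$, so the exponential is absorbed by \eqref{eq.kernel}. This range contributes to $\int|K_\sigma\Theta|$ at most $C\ell^{-5/4}\sigma^{3/2}$ if $\sigma\ge1$, and at most $C\ell^{-5/4}\sigma$ if $\sigma<1$.

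For $|y|>\rho/2$, we have $\tau(y)\ge\ell^{-1/4}\chi(y)/4$. By \eqref{eq.E2} and \eqref{eq.kernel}, this range contributes at most
\[
C\min(\sigma,1)\int_{\rho/2}^\infty(1+y/m)^{-c\ell^{-1/4}m}\dd y\le C\min(\sigma,1)\,\ell^{1/4}e^{-c\sqrt\ell}.
\]
Since $\sigma\le2\ell$, we obtain
\begin{equation}\label{eq.error}
\int|K_\sigma\Theta|\le C\ell^{-1/4}\min(\sigma,\sqrt\sigma).
\end{equation}
By \eqref{eq.inv}, \eqref{eq.main} and \eqref{eq.error}, $\psi_m(x(\sigma))>0$ for all $\sigma\in(0,S]$. The function $x(\sigma)$ is continuous and tends to zero as $\sigma\downarrow0$. Hence $\psi_m>0$ on $(0,x(S)]$.

\emph{Step 5: the remaining area is small.} By \eqref{eq.kernel} and \eqref{eq.error}, inversion on $\re s=S$ gives $|\psi_m(x)|\le C\sqrt S\,x^{-S}e^{\Psi(S)}$ for all $x>0$. Integrate this over $x>x(S)$ and use $\|\psi_m\|_1\ge e^{\Psi(1)}$ to get
\[
1-c_m(\psi)\le Ce^{\Psi(S)-(S-1)\Psi'(S)-\Psi(1)}=C\exp\Big(-\int_1^S(\sigma-1)\Psi''(\sigma)\dd\sigma\Big).
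\]
By \eqref{eq.E1} and $m\ge\ell^2$,
\[
\Psi''(\sigma)\ge\sum_{j=0}^{m-2}\frac1{(\sigma+j)^2}-C\ell^{-5/4}\ge\frac1\sigma-C\ell^{-5/4}.
\]
Thus $1-c_m(\psi)\le\exp(-S+C_0\ell^{3/4})$ for an absolute constant $C_0$. Choose $S=\ell+C_0\ell^{3/4}$, which is at most $2\ell$ for large $\ell$. Then $\min(c_m(\psi),1-c_m(\psi))\le\varepsilon$ at every good degree, and \eqref{eq.bad} completes the proof.
\end{proof}

The next lemma produces income distributions with prescribed zeros.

\begin{lemma}\label{lem.pair}
Fix $q\in[1,\infty)$ and let $r=r_w$. Let $\lambda_i\ge1$ be a finite or infinite sequence with $h=\sum_i1/\lambda_i<\infty$, and put $B(s)=\prod_i(\lambda_i-s)/(\lambda_i+s)$. There is a pair satisfying Assumption \ref{ass}, with unit means and $\|Q_j\|_q\le7/4$, whose associated function vanishes on $[1/2,1]$ and satisfies
\begin{equation}\label{eq.pair}
\M\psi(s)=\frac\eta{1+h}\,\frac{2^{-s}B(s+r-1)}{(s+r)^8}.
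\end{equation}
The constant $\eta>0$ is absolute.
\end{lemma}

\begin{proof}
The product $B$ is analytic on $\re s>-1$. For $0<\gamma\le3/4$ and $\re s\ge-\gamma$,
\[
|B(s)|\le\prod_i\frac{\lambda_i+\gamma}{\lambda_i-\gamma}\le e^{8\gamma h}.
\]
Define $g(v)=(2\pi i)^{-1}\int e^{sv}B(s)(s+1)^{-8}\dd s$, along any vertical line in $\re s>-1$. This function is real and twice continuously differentiable. Moving the line to the right shows that $g(v)=0$ for $v\le0$, and the Laplace transform of $g$ is $B(s)(s+1)^{-8}$. Therefore
\[
\psi(x)=\frac\eta{1+h}(2x)^{r-1}g(-\log2x)
\]
vanishes on $[1/2,1]$ and satisfies \eqref{eq.pair}. Using the line $\re s=-\gamma$, we find
\begin{equation}\label{eq.deriv}
|\psi^{(j)}(x)|\le\frac{C\eta}{1+h}\,e^{8\gamma h}x^{r-1-j+\gamma},\qquad j=0,1,2.
\end{equation}
The choice $\gamma=1/(2+2h)$ gives $\int_0^1x^{2-r}|\psi''|\le C\eta$.

Let $\phi(p)=\psi(1-p)$ if $w=u$, and $\phi=\psi$ if $w=d$. Then $\phi(0+)=\phi'(0+)=\phi(1-)=0$. Put $R(p)=\int_0^p|\phi''|$, so that $|\phi'|\le R$. If $w=d$, then $R\le C\eta$. If $w=u$, Minkowski's inequality gives
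\[
\|R\|_q\le\int_0^1x^{1/q}|\psi''(x)|\dd x\le C\eta,
\]
and \eqref{eq.deriv} with $\gamma=3/4$ gives $R(1-x)=O(x^{-1/4})$. In both cases $\|R\|_3<\infty$, and we can fix $\eta$ so that $\|R\|_q\le1/8$.

Let $Q_0$ be the quantile function of a Weibull law with mean one, with shape so large that $\|Q_0\|_q\le3/2$. Set
\[
Q_1=(1-\|R\|_1)Q_0+R,\qquad Q_2=Q_1+\phi'.
\]
Both functions increase from $0$ to $\infty$ and have positive continuous derivatives. Both have integral one, finite $L^3$ norm, and $L^q$ norm at most $7/4$. Their Lorenz curves satisfy $L_2-L_1=\phi$.
\end{proof}

\begin{lemma}\label{lem.lower}
In Lemma \ref{lem.pair}, take $\lambda_i=i\Delta$ for $i=1,\dots,N$, where $\Delta\ge30$. Then, with absolute constants, $\|\psi\|_1\ge c\,e^{-2rh}/(1+h)$ and
\[
\min(c_m(\psi),1-c_m(\psi))\ge\exp(-\Delta-C\Delta^{3/4})\qquad\text{for }1\le m\le N .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|\psi\|_1\ge|\M\psi(1)|$ and $\log B(r)\ge-2rh-r^2\sum_i\lambda_i^{-2}$.

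For the second claim, fix $m\le N$. Dilation and multiplication by a positive constant do not change $c_m(\psi)$. By \eqref{eq.mellin} we may thus assume that
\[
\M\psi_m(s)=B(s+k)K(s),\qquad K(s)=\prod_{i=1}^{m+7}(s+j_i)^{-1},\qquad k=m+r-2,
\]
where the $j_i$ are $0,1,\dots,m-2$ followed by eight copies of $k+1$. Note that $0\le j_i\le i+1$. Define
\[
\Phi(\sigma)=\log|B(\sigma+k+\mathrm i\Delta)|+\log K(\sigma),\qquad A_\pm(\sigma)=\int x^{\sigma-1}(\psi_m)_\pm\dd x,\qquad A=A_++A_- ,
\]
where in this proof $\mathrm i$ denotes the imaginary unit. The $i$th nearest zero to any real point is at distance at least $(i-1)\Delta/2$. Differentiating factor by factor therefore gives
\begin{equation}\label{eq.Phi}
\Phi''(\sigma)\le\frac1\sigma+\frac C{\sigma^2}+\frac C{\Delta^2}.
\end{equation}
We show that
\begin{equation}\label{eq.A}
c\,\Delta^{-1}e^{\Phi(\sigma)}\le A(\sigma)\le C\Delta\,e^{\Phi(\sigma)}\qquad\text{for }1\le\sigma\le2\Delta-1 .
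\end{equation}

Write $\xi=\sigma+k$. For the lower bound, use $A(\sigma)\ge|B(\xi+\mathrm i)K(\sigma+\mathrm i)|$. We have $|K(\sigma+\mathrm i)|\ge cK(\sigma)$, and
\[
\frac{|B(\xi+\mathrm i)|^2}{|B(\xi+\mathrm i\Delta)|^2}\ge\prod_i\frac{(\xi-\lambda_i)^2+1}{(\xi-\lambda_i)^2+\Delta^2}\ge\Delta^{-2}\prod_{i\ge1}(1+4/i^2)^{-1}.
\]

For the upper bound, let $1/2\le\sigma\le2\Delta$. The modulus of each factor of $B(\xi+\mathrm iy)$ increases with $|y|$. Hence $|B(\xi+\mathrm iy)|\le|B(\xi+\mathrm i\Delta)|$ for $|y|\le\Delta$. For $|y|>\Delta$, put $Z(t)=(t^2+y^2)/(t^2+\Delta^2)$, which is at least one and decreases in $|t|$. Let $I=\lceil2\xi/\Delta\rceil\le m+5$. Then $\lambda_{i+I}-\xi\ge\lambda_i+\xi$ whenever $i+I\le N$, so
\[
\frac{|B(\xi+\mathrm iy)|^2}{|B(\xi+\mathrm i\Delta)|^2}=\prod_{i=1}^N\frac{Z(\xi-\lambda_i)}{Z(\xi+\lambda_i)}\le\prod_{i\le\min(I,N)}Z(\xi-\lambda_i)\le\prod_{i=1}^I\Big(1+\frac{9y^2}{i^2\Delta^2}\Big).
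\]
The last step orders the zeros by distance from $\xi$ and uses $(i-1)^2/4+1\ge i^2/9$.

Match the $i$th factor on the right with the factor $(1+y^2/(\sigma+j_{i+2})^2)^{-1}$ of $|K(\sigma+\mathrm iy)/K(\sigma)|^2$. For $i\ge7$ their product is at most one, since $\sigma+j_{i+2}\le2\Delta+i+3\le i\Delta/3$. For $i\le6$ it is at most $81$, since $\sigma+j_{i+2}\le3\Delta$. The factors with $j_1$ and $j_2$ are still unused. Thus, for all $y$,
\[
|\M\psi_m(\sigma+\mathrm iy)|\le\frac{Ce^{\Phi(\sigma)}}{1+y^2/(9\Delta^2)},
\]
and Mellin inversion gives $|\psi_m(x)|\le C\Delta x^{-\sigma}e^{\Phi(\sigma)}$.

For $1\le\sigma\le2\Delta-1$, apply this with $\sigma-1/2$ for $x\le x_*$ and with $\sigma+1/2$ for $x>x_*$, where $x_*=e^{\Phi(\sigma+1/2)-\Phi(\sigma-1/2)}$. We get
\[
A(\sigma)\le C\Delta\,e^{\{\Phi(\sigma-1/2)+\Phi(\sigma+1/2)\}/2}\le C\Delta\,e^{\Phi(\sigma)},
\]
by \eqref{eq.Phi}. This proves \eqref{eq.A}.

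Since $m\le N$, there is $d\in[1,\Delta+1]$ with $B(d+k)=0$. Hence $A_+(d)=A_-(d)=A(d)/2$. Put $D=\Delta+1+\Delta^{3/4}\le2\Delta-1$ and $\theta=(D-d)/(D-1)\in[\Delta^{-1/4}/2,1]$. H\"older's inequality gives $A(d)/2\le A_\pm(1)^\theta A(D)^{1-\theta}$. By \eqref{eq.A},
\[
\theta\log\frac{A_\pm(1)}{A(1)}\ge-C\log\Delta-\{\theta\Phi(1)+(1-\theta)\Phi(D)-\Phi(d)\}.
\]
The expression in braces equals $\int_1^D\min\{\theta(t-1),(1-\theta)(D-t)\}\Phi''(t)\dd t$. By \eqref{eq.Phi}, it is at most $\theta(D+C\log\Delta)$. Therefore
\[
\log\frac{A_\pm(1)}{A(1)}\ge-D-C\Delta^{1/4}\log\Delta\ge-\Delta-C\Delta^{3/4}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec.main}}

From now on, constants may depend on $q$ and $\alpha$.

\begin{proof}[Proof of Proposition \ref{prop.complete}]
(i) The associated function $\psi$ is continuous, vanishes at $1$ and has variation at most two. Apply Lemma \ref{lem.upper} to $\psi/2$ with $r=1$.

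(ii) Apply Lemma \ref{lem.pair} with zeros $m+r-1$, $m\in E$. By \eqref{eq.mellin}, $\int\psi_m=\M\psi(m)/(m-1)!=0$ for $m\in E$, so $c^w_m=1/2$.

(iii) Take $\lambda_i=2^i+r-1/2$, $i\ge1$. Then $\int\psi_m$, and hence $c^w_m-1/2$, changes sign exactly between $m=2^i$ and $m=2^i+1$. Each sign occurs on a set of degrees with divergent reciprocal sum. By (i), for every $\varepsilon$ each of these two sets contains infinitely many ranking degrees.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.degree}]
Write $r=r_w$. Since $\sum_{m<M}1/m\ge\log M$, we have $\log M^w_q\le\Sigma^w_q$. It suffices to bound $\Sigma^w_q$ from above and $M^w_q$ from below.

\emph{Upper bound.} If $w=u$ and $q=1$, apply Lemma \ref{lem.upper} to $\psi/2$ with $r=1$. If $w=d$, each $L_j(x)/x$ is nondecreasing with values in $[0,1]$, so the lemma applies to $\psi/2$ with $r=2$.

Let $w=u$ and $q>1$. Then $\psi=T_1-T_2$, where $T_j(x)=1-L_j(1-x)$. Concavity and H\"older's inequality give $0\le xT_j'(x)\le T_j(x)\le2x^{r-1}$ almost everywhere. For $\gamma\in(0,r-1)$, the derivative of $x^{1-r+\gamma}\psi(x)$ is thus at most $4x^{\gamma-1}$ in absolute value. The lemma applies to $\gamma\psi/4$ with exponent $r-\gamma$, and gives
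\[
\Sigma^u_q\le\Big(\frac\ell2+C\ell^{3/4}\Big)\frac1{r-\gamma}\log\frac8{\gamma\delta}.
\]
Let $\varepsilon,\delta\to0$, and then let $\gamma\to0$.

\emph{Lower bound.} Fix $\beta\in(0,1)$, and take the pair of Lemma \ref{lem.lower} with
\begin{equation}\label{eq.choice}
\Delta=\beta\ell,\qquad N=\lfloor\delta^{-\beta\Delta/(2r)}\rfloor .
\end{equation}
For small $\varepsilon$, we have $\Delta\ge30$ and $\exp(-\Delta-C\Delta^{3/4})>\varepsilon$, so no degree $m\le N$ ranks the pair. Also $h\le(1+\log N)/\Delta$, so $2rh\le1+\beta\log(1/\delta)$. The area is then at least $c\,\delta^\beta/(2+\log(1/\delta))$. This exceeds $\delta$ once $\delta$ is below a threshold that does not depend on $\varepsilon$. Hence
\[
\log M^w_q\ge\log(N+1)\ge\frac{\beta^2}{2r}\,\ell\log\frac1\delta .
\]
Let $\beta\to1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.sample}]
\emph{Lower bound.} Take the pair given by \eqref{eq.choice}, with associated function $\psi$. Fix a smooth $\zeta\ge0$ with compact support in $(3/4,1)$ and integral one. Put $t=(2/3)^N$ and $\psi^\pm=\psi\pm t\zeta$. Since $|\psi|\le1$ and $\psi$ vanishes on $[1/2,1]$, for every $m>N$ we have
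\[
|\M\psi(m)|\le2^{-m}<t(3/4)^{m-1}\le t\,\M\zeta(m).
\]
Thus $c_m(\psi^+)>1/2>c_m(\psi^-)$ for all $m>N$.

Let $\tilde\zeta(p)=\zeta(1-p)$ if $w=u$, and $\tilde\zeta=\zeta$ if $w=d$. Near the support of $\tilde\zeta$, the function $Q_2$ of Lemma \ref{lem.pair} equals $aQ_0$ plus a constant, with $a\in[7/8,1]$. There $Q_0$ is smooth, with derivative bounded away from zero. For large $N$, therefore, $Q_2\pm t\tilde\zeta'$ are quantile functions of distributions $F_2^\pm\in\mathscr D_q$ with mean one. Their densities differ from that of $F_2$ by at most $Ct$, and only on an interval of bounded length. The pairs $(F_1,F_2^\pm)$ satisfy Assumption \ref{ass} and have associated functions $\psi^\pm$. Replacing $F_2$ by $F_2^\pm$ changes the law of the data by at most $Cnt$ in total variation.

Apply a valid rule to data from $(F_1,F_2)$. Every assertion at a degree $m\le N$ is false, so these have total probability at most $\alpha$. Assertions in favor of $F_1$ at degrees $m>N$ are false for $(F_1,F_2^+)$, so they have total probability at most $\alpha+Cnt$. Using $F_2^-$ gives the same bound for assertions in favor of $F_2$. If the rule abstains with probability at most $\alpha$, then $1-4\alpha\le2Cnt$. Hence $n^w_q\ge c(3/2)^N$. Take logarithms twice and let $\beta\to1$.

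\emph{Upper bound.} Let $F\in\mathscr D_q$, scaled to have mean one. Let $\hat F$ and $\hat L$ be the empirical distribution and Lorenz curve, with $\hat L(p)=p$ if all observations are zero. Then $\|\hat L-L\|_\infty\le2\int_0^\infty|\hat F-F|$. Choose $b\in(0,1/2]$ with $q(1-b)>1$. Writing $\bar F=1-F$, we have $\bar F(x)\le\min(1,(2/x)^q)$ and
\[
\mathbb E|\hat F-F|\le\min\big(2\bar F,(\bar F/n)^{1/2}\big)\le2\bar F^{1-b}n^{-b}.
\]
By Markov's inequality, for every pair from $\mathscr D_q$, the function $\hat\phi=\hat L_2-\hat L_1$ satisfies
\begin{equation}\label{eq.est}
\|\hat\phi-\phi\|_1\le e_n:=Cn^{-b}
\end{equation}
with probability at least $1-\alpha$. On this event $\|\hat\phi^w_m-\phi^w_m\|_1\le e_n$ for all $m$.

The functional $\Gamma(f)=\int f_+-\varepsilon\|f\|_1$ is $1$-Lipschitz on $L^1$. Use the rule that finds the least $m$ with $\Gamma(\hat\phi^w_m)\le-e_n$ or $\Gamma(-\hat\phi^w_m)\le-e_n$. It asserts dominance of $F_1$ or of $F_2$ at that degree, respectively, and abstains if there is no such $m$. On the event \eqref{eq.est} its assertion is true, so the rule is valid.

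For a pair in $\mathscr P_q(\delta)$, some degree $m\le M:=M^w_q(\varepsilon/2,\delta)$ ranks it at tolerance $\varepsilon/2$. At that degree, $\min_\pm\Gamma(\pm\phi^w_m)\le-\varepsilon\|\phi^w_m\|_1/2$. So on \eqref{eq.est} the rule does not abstain, provided that $4e_n\le\varepsilon\|\phi^w_m\|_1$.

It remains to bound this norm from below. Since $|\phi|\le1$, there is $p_0\le1-\delta/2$ with $|\phi(p_0)|\ge\delta/2$. Since $0\le L_j'(p)\le1/(1-p)$, we have $|\phi'|\le4/\delta$ on $[0,1-\delta/4]$. Thus $|\phi|\ge\delta/4$, with constant sign, on $[p_0,p_0+\delta^2/16]$. The $m$th derivative of $\phi^w_{m+1}$ is $\pm\phi$. Taking its $m$th forward difference at $p_0$ with step $\delta^2/(16m)$ gives
\[
\frac\delta4\Big(\frac{\delta^2}{16m}\Big)^m\le2^m\|\phi^w_{m+1}\|_\infty\le2^m\|\phi^w_m\|_1 .
\]
Hence $\log n^w_q\le C\{\ell+M\log(M/\delta)\}$. By Proposition \ref{prop.degree}, the logarithm of the right side is $(1/(2r_w)+o(1))\,\ell\log(1/\delta)$.
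\end{proof}

\subsection{Proofs for Appendices \ref{sec.isd} and \ref{sec.sd}}

\begin{proof}[Proof of Proposition \ref{prop.isd}]
Both $\Lambda_j(x)$ and $\Lambda_j(x)/x$ are nondecreasing with values in $[0,\mu_j]$. Hence Lemma \ref{lem.upper} applies to $\psi/(4\max(\mu_1,\mu_2))$, with $r=1$ if $w=u$ and $r=2$ if $w=d$. In the latter case $\Pi$ may have an atom at $1$. The examples have unit means, so $\Lambda_j=L_j$ for them, and they apply unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.sd}]
The associated function is a difference of two nonincreasing functions with values in $[0,1]$. After a change on a null set, Lemma \ref{lem.upper} applies to $\psi/2$ with $r=1$. Conversely, every Lorenz curve is a continuous distribution function on $[0,1]$. Take the upward examples with $q=1$, and use $L_2$ and $L_1$, rescaled to $[a,b]$, as $F_1$ and $F_2$.
\end{proof}

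\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Aaberge, R. (2009). Ranking intersecting Lorenz curves. \emph{Social Choice and Welfare} 33, 235--259.

Aaberge, R., Havnes, T. and Mogstad, M. (2021). Ranking intersecting distribution functions. \emph{Journal of Applied Econometrics} 36, 639--662.

Ba\'illo, A., C\'arcamo, J. and Mora-Corral, C. (2024). Tests for almost stochastic dominance. arXiv:2403.15258.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Annals of Mathematical Statistics} 25, 631--650.

Fradelizi, M. (1997). Sections of convex bodies through their centroid. \emph{Archiv der Mathematik} 69, 515--522.

Garnett, J. B. (2007). \emph{Bounded Analytic Functions}, revised first edition. Springer.

Guan, M., Zou, Z. and Hu, T. (2026). Moment inequalities for higher-order (inverse) stochastic dominance. arXiv:2601.03541.

Guo, X., Zhu, X., Wong, W.-K. and Zhu, L. (2013). A note on almost stochastic dominance. \emph{Economics Letters} 121, 252--256.

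Hayman, W. K. (1956). Questions of regularity connected with the Phragm\'en--Lindel\"of principle. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 35, 115--126.

Huang, J. S. (1989). Moment problem of order statistics: a review. \emph{International Statistical Review} 57, 59--66.

Leshno, M. and Levy, H. (2002). Preferred by ``all'' and preferred by ``most'' decision makers: almost stochastic dominance. \emph{Management Science} 48, 1074--1085.

Muliere, P. and Scarsini, M. (1989). A note on stochastic dominance and inequality measures. \emph{Journal of Economic Theory} 49, 314--323.

Newman, D. J. (1974). A general M\"untz--Jackson theorem. \emph{American Journal of Mathematics} 96, 340--345.

Rudin, W. (1987). \emph{Real and Complex Analysis}, third edition. McGraw-Hill.

Song, X. and Sun, Z. (2023). Almost dominance: inference and application. arXiv:2312.02288.

Thistle, P. D. (1993). Negative moments, risk aversion, and stochastic dominance. \emph{Journal of Financial and Quantitative Analysis} 28, 301--311.

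Tsetlin, I., Winkler, R. L., Huang, R. J. and Tzeng, L. Y. (2015). Generalized almost stochastic dominance. \emph{Operations Research} 63, 363--377.

Zheng, B. (2018). Almost Lorenz dominance. \emph{Social Choice and Welfare} 51, 51--63.

\endgroup
\end{document}
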